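# Sharp marginal and joint approximation rates for the EV-GAN generator

Claude

*Autonomous unpublished manuscript*

## Abstract

The EV-GAN of Allouche, Girard and Gobet (2022) simulates heavy-tailed data with a one-hidden-layer ReLU network. Its known error bound with $J$ neurons requires a second-order parameter $\rho<-1$, and reaches the order $J^{-2}$ only when $\rho<-2$. We prove that the order is $J^{-2}$ for every $\rho<0$, identify the exact constant, and obtain the same order for the uniform relative error on quantiles. Exact asymptotics are also derived for a family of tails with $\rho=0$, where the rate does deteriorate. We then settle the question of joint convergence left open in that work. In dimension $d\ge2$, the same generator approximates every copula, together with the marginal tails, at the rate $J^{-1/d}$ up to logarithms. The exponent $1/d$ is optimal in Wasserstein distance. No fixed network, however, produces limiting tail dependence.

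**Keywords:** Extreme-value theory, generative models, neural networks, nonlinear approximation

## 1. Introduction

**Context of risks.** Stress scenarios must be drawn from distributions whose large values are heavy-tailed and dependent. A ReLU network fed with bounded noise has bounded outputs, so the generator has to be reparametrized. Let $Y\ge1$ have quantile function $q$, with $q(0)=1$. Typically, $Y$ is a loss $X$ conditioned on $X\ge 1$. Allouche et al. (2022) introduce the Tail-index function (TIF)
$$f^{\rm TIF}(u)=\frac{\log q(u)}{T(u)},\qquad T(u)=-\log\frac{1-u^2}{2},$$
and six correction functions, which can be written as $e_1(u)=5u^4-4u^5$, $e_2(u)=u(1-u)^2$,
$$e_3(u)=\frac{e_1(u)}{\log(1-u)},\qquad e_{3+j}(u)=-e_1(u)\int_u^1\frac{{\rm d}s}{(\log(1-s))^{j}},\quad j=1,2,3.$$
For $d'\ge d$ and $\sigma(x)=\max(x,0)$, their class $\mathcal G_J^{d',d}$ consists of the maps $G:[0,1]^{d'}\to\mathbb R^d$ with coordinates
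$$G^{(m)}(z)=\sum_{j=1}^Ja_j^{(m)}\sigma(w_j\cdot z+b_j)+\sum_{k=1}^6\kappa_k^{(m)}e_k(z^{(m)}).$$
The simulated vector $\tilde Y_G$ has coordinates
$$\tilde Y_G^{(m)}=\exp\big(T(Z^{(m)})\,G^{(m)}(Z)\big),\qquad Z\sim\mathcal U([0,1]^{d'}).\tag{1}$$
We write $\mathcal G_J=\mathcal G_J^{1,1}$, and $\mathcal N_J$ for the subclass with $\kappa=0$.

**Background results.** Theorem 4 of Allouche et al. (2022) bounds the uniform distance from a corrected TIF to $\mathcal N_J$ by $\mathcal O(J^{-1-\alpha})$. Here $\alpha<-1-\rho$ if $-2\le\rho<-1$, and $\alpha=1$ if $\rho<-2$. The range $\rho\ge-1$ is not covered, although their financial data give $\hat\rho\simeq-0.7$. Their multivariate result approximates each $f^{{\rm TIF},(m)}(z^{(m)})$ uniformly, which makes the coordinates independent in the limit. They leave joint convergence open.

The later guarantees that we know of concern other architectures. Allouche et al. (2024, 2026) bound marginal errors at extreme levels for eLU networks, under higher-order tail conditions. Girard et al. (2024) approximate the stable tail dependence function using heavy-tailed noise of growing dimension. Lhaut et al. (2026) and Gupta and Deo (2026) combine a learned angular law with an explicit radial one. For plain deep ReLU generators, Yang et al. (2022) obtain the Wasserstein exponent $1/d$ in the number of parameters, with bounded outputs. Their construction does not transfer to (1), where the output is multiplied by the random, unbounded factor $T(Z^{(m)})$.

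**Our contributions.** The architecture (1) is kept unchanged.

- For every $\rho<0$, we find the limit of $J^2$ times the best error (Theorem 2). This also holds in a stronger norm, which controls the relative error on all quantiles (Corollary 3).
- For tails with $\rho=0$ and a logarithmic second-order term, we locate the point where the order $J^{-2}$ is lost, and give the exact error beyond it (Theorem 4).
- For an arbitrary copula, we prove joint convergence at the rate $J^{-1/d}$ up to logarithms, with a lower bound of the same exponent (Theorems 5 and 6). Proposition 7 shows that limiting tail dependence is out of reach.

The univariate proofs use free knots. Grading knots towards a singularity goes back to Rice (1969) and de Boor (1973), and the role of $\int\sqrt{|f''|}$ is classical (McClure, 1975; Burchard and Hale, 1975). The unweighted case of Theorem 2(i) applies this principle, whereas Theorem 4 deals with functions for which the integral diverges.

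The joint construction encodes a quantization of the target in one uniform variable, as in Yang et al. (2022). Its new ingredient is a multiscale cancellation of $T(Z^{(m)})$ within one hidden layer. This relies on a Littlewood–Paley decomposition and on Fourier representations by ridge functions, in the spirit of Barron (1993). The lower bound follows the counting method of Warren (1968) and Maiorov (1999).

Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

## 2. Main results

### 2.1 TIF curvature

Throughout, $t=-\log(1-u)$, and functions of $u\in[0,1)$ are also viewed as functions of $t\ge0$. Let $Q(t)=\log q(1-e^{-t})$. For $a>0$, consider the assumption

$(\mathbf A_a)$: $Q\in C^2([0,\infty))$ and, as $t\to\infty$, $Q'(t)\to\gamma>0$ and $Q''(t)=\mathcal O(t^{-1-a})$.

Assumptions $(\mathbf H_1)$–$(\mathbf H_3)$ of Allouche et al. (2022) give $Q'(t)=\gamma+x^\rho\ell(x)$ at $x=e^t/\mathbb P(X\ge1)$. Here $\rho<0$, $x\ell'(x)/\ell(x)\to0$, and $\ell'$ is understood to be continuous, as in their Proposition 2. Then $Q''(t)=(\rho+o(1))x^\rho\ell(x)$ decays exponentially in $t$. **Their assumptions, with any $\rho<0$, therefore imply $(\mathbf A_a)$ for every $a$.**

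For $\kappa\in\mathbb R^6$, set $f_\kappa=f^{\rm TIF}-\kappa\cdot e$, where $\kappa\cdot e=\sum_k\kappa_ke_k$. If $a>1$, the limit $\beta=\lim_{t\to\infty}(\gamma t-Q(t))$ exists, and their corrected TIF is
$$f^{\rm CTIF}=f_{\kappa^\star},\qquad\kappa^\star=\Big(\gamma,\ \frac{Q'(0)}{\log2},\ \beta,\ -\frac\gamma2,\ \frac{\gamma-\beta}2,\ \beta\Big).$$
We measure curvature by $\mathcal Df=(1-u)^2\partial^2_{uu}f=\partial^2_{tt}f+\partial_tf$.

**Proposition 1.** *Assume $(\mathbf A_a)$ for some $a>0$. Then $f_\kappa\in C^2([0,1))$ and, uniformly in $t\ge1$ and $\kappa\in\mathbb R^6$,*
$$f_\kappa=\frac{Q(t)+\kappa_3}{t}-\kappa_1+\mathcal O\big((1+|\kappa|)e^{-t}\big),\tag{2}$$
$$\mathcal Df_\kappa=\Big(1-\frac2t\Big)\frac{tQ'(t)-Q(t)-\kappa_3}{t^2}+\frac{Q''(t)}t+\mathcal O\big((1+|\kappa|)e^{-t}\big).\tag{3}$$

### 2.2 Approximation error

For $\theta\in\{0,1\}$, define
$$\|f\|_\theta=\sup_{0\le u<1}T(u)^\theta|f(u)|,\qquad I_\theta(f)=\int_0^1\sqrt{T(u)^\theta\,|\partial^2_{uu}f(u)|}\,{\rm d}u,$$
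and let $E_{J,\theta}=\inf_{G\in\mathcal G_J}\|f^{\rm TIF}-G\|_\theta$. The case $\theta=0$ is the uniform norm of the earlier theorem. The case $\theta=1$ is stronger: it measures the uniform error on $\log q$ itself.

**Theorem 2.** *Let $\theta\in\{0,1\}$ and assume $(\mathbf A_a)$ with $a>1+\theta$. Then $I_\theta(f^{\rm CTIF})<\infty$, and*

*(i)* $\displaystyle\lim_{J\to\infty}J^2\inf_{N\in\mathcal N_J}\|f^{\rm CTIF}-N\|_\theta=\frac1{16}I_\theta(f^{\rm CTIF})^2$;

*(ii)* $\displaystyle\lim_{J\to\infty}J^2E_{J,\theta}=\frac1{16}\min_{\kappa\in\mathbb R^6}I_\theta(f_\kappa)^2$.

*The second limit is positive unless some $f_\kappa$ is affine in $u$.*

The order of the error thus does not depend on $\rho<0$. It is exact for each distribution that the generator does not represent exactly. Even for $\rho<-2$, the constant in (i) with $\theta=0$ is at least 36 times smaller than the earlier one, $\frac94\sup|\partial^2_{uu}f^{\rm CTIF}|$.

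**Corollary 3.** *Assume $(\mathbf A_a)$ with $a>2$. There exist $G_J\in\mathcal G_J$ such that*
$$\sup_{0\le u<1}\left|\frac{\exp(T(u)G_J(u))}{q(u)}-1\right|=\mathcal O(J^{-2}).$$
*Moreover, the Wasserstein distance $W_p(Y,\tilde Y_{G_J})$ is $\mathcal O(J^{-2})$ for all $1\le p<1/\gamma$.*

The threshold $a>1$ for $\theta=0$ is sharp. To describe what happens beyond it, let
$$\Gamma(h)=\frac h{e^h-1}-1-\log\frac h{e^h-1},\qquad\Psi(v)=\frac1{\Gamma^{-1}(2/v)}.$$
The number $\Gamma(h)$ is the largest gap between the logarithm and its chord over $[1,e^h]$. It increases with $h$, and is equivalent to $h^2/8$ at $0$ and to $h$ at infinity. Hence $\Psi$ is continuous and increasing, with
$$\Psi(v)\sim v/2\quad(v\to0),\qquad\Psi(v)\sim\sqrt v/4\quad(v\to\infty).\tag{4}$$
In particular, $K_a=\int_0^\infty\Psi(s^{-1-a})\,{\rm d}s$ is finite for $0<a<1$.

**Theorem 4.** *Assume $(\mathbf A_a)$ with $0<a\le1$, and $Q'(t)-\gamma\sim bt^{-a}$ for some $b\ne0$. As $J\to\infty$,*
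$$E_{J,0}\sim\frac{|b|}{72}\,\frac{(\log J)^3}{J^2}\quad\text{if }a=1,\qquad E_{J,0}\sim\frac{a|b|}{1-a}\Big(\frac{K_a}J\Big)^{1+a}\quad\text{if }a<1.$$

### 2.3 Joint approximation

Fix $d'\ge d\ge2$, and let $Y$ now take values in $[1,\infty)^d$. Its margins have distribution functions $F_m$, quantile functions $q_m$, associated functions $Q_m$ and tail-indices $\gamma_m$. We assume

$(\mathbf M)$: each margin satisfies $(\mathbf A_a)$ with $a>2$, and $Q_m'>0$ on $[0,\infty)$.

The last condition means that the marginal densities are finite. Nothing is assumed about the copula. Below, $\triangle$ denotes the symmetric difference of events.

**Theorem 5.** *Assume $(\mathbf M)$ and let $K>0$. There are constants $C$ and $J_0$, independent of the copula, with the following property. Set*
$$\Delta_J=C\,J^{-1/d}(\log J)^{2+1/d}.$$
*For each $J\ge J_0$, there exist $G\in\mathcal G_J^{d',d}$ and a coupling of $Y$ and $\tilde Y=\tilde Y_G$ such that, for all $m$ and all $y>0$,*
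$$\left|\frac{\mathbb P(\tilde Y^{(m)}>y)}{\mathbb P(Y^{(m)}>y)}-1\right|\le\Delta_J,\tag{5}$$
$$\mathbb P\big(\{\tilde Y^{(m)}>y\}\,\triangle\,\{Y^{(m)}>y\}\big)\le\Delta_J\,\mathbb P(Y^{(m)}>y)+J^{-K}.\tag{6}$$

The same coupling serves all coordinates. Consider the probability that a given set of coordinates simultaneously exceed the levels $q_m(1-p)$. By (6), it is reproduced with error at most $d(\Delta_Jp+J^{-K})$. This is $o(p)$ as long as $pJ^K\to\infty$, and $K$ is arbitrary.

**Theorem 6.** *Fix margins satisfying $(\mathbf M)$ with $\max_m\gamma_m<1$. There are $c,C>0$ such that, for large $J$,*
$$c\,(J\log J)^{-1/d}\le\sup_Y\ \inf_{G\in\mathcal G_J^{d',d}}W_1(Y,\tilde Y_G)\le C\,J^{-1/d}(\log J)^{2+1/d},$$
*where the supremum is over all laws with these margins.*

Some restriction on the level $p$ is unavoidable, whatever the depth of the network.

**Proposition 7.** *Let $G:[0,1]^{d'}\to\mathbb R^d$ be any continuous map and define $\tilde Y$ by (1). Suppose that $\mathbb P(\tilde Y^{(m)}>y)=y^{-1/\tilde\gamma_m+o(1)}$ as $y\to\infty$, with $\tilde\gamma_m>0$, for $m=1,2$. If $\tilde q_m$ is the quantile function of $\tilde Y^{(m)}$, then*
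$$\mathbb P\big(\tilde Y^{(1)}>\tilde q_1(1-p),\ \tilde Y^{(2)}>\tilde q_2(1-p)\big)\le p^{2-o(1)}\qquad(p\to0).$$
*In particular, the upper tail dependence coefficient is zero.*

This is a joint analogue of the observation that generators inherit the tail behavior of their noise (Huster et al., 2021).

## 3. Illustration on usual distributions

The table compares the available bounds on $E_{J,0}$. In the first four rows, the order $J^{-2}$ also holds for the relative error on quantiles.

| Distribution | $\rho$ | Allouche et al. (2022) | This paper |
|---|---|---|---|
| Cauchy | $-2$ | $\mathcal O(J^{-s})$ for $s<2$ | $\mathcal O(J^{-2})$ |
| Burr with $\rho=-3/2$ | $-3/2$ | $\mathcal O(J^{-s})$ for $s<3/2$ | $\mathcal O(J^{-2})$ |
| Fréchet | $-1$ | not covered | $\mathcal O(J^{-2})$ |
| Student, $\nu\ge2$ | $-2/\nu$ | not covered | $\mathcal O(J^{-2})$ |
| Log-perturbed Pareto | $0$ | not covered | $\sim\gamma\lvert k\rvert(\log J)^3/(72J^2)$ |

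The last row refers to $\mathbb P(Y>y)=y^{-1/\gamma}(1+\log y)^k$ with $0\ne k<1/\gamma$. There, $Q'=(1/\gamma-k/(1+Q))^{-1}$, so Theorem 4 applies with $a=1$ and $b=\gamma k$.

## 4. Conclusion

For a single margin, a negative second-order parameter affects the constant in the best EV-GAN error, but not its order. In several dimensions, the generator approximates every dependence structure, with the optimal worst-case exponent. It reproduces joint exceedances down to any polynomially small level, although each fixed network is asymptotically independent.

These results concern the existence of weights and do not address training. The logarithmic gap in Theorem 6 remains open.

## Appendix A. Auxiliary results

The letters $c,C$ denote positive constants that may change from line to line.

### Counting affine pieces

Here intervals and their lengths are expressed in the variable $t$, while "affine" always refers to $u$. Fix $\theta\in\{0,1\}$, $f\in C^2([0,1))$ and $\delta>0$. For a closed interval $I$, let $M(I)=M(f,I,\delta)$ be the least number of pieces of a continuous piecewise affine function $N$ such that $T^\theta|f-N|<\delta$ on $I$. We write $M(f,\delta)$ when $I=[0,\infty)$.

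An element of $\mathcal N_J$ has at most $J+1$ pieces. Conversely, a continuous function with at most $J-1$ affine pieces belongs to $\mathcal N_J$. Therefore
$$M(f,\delta)\le J-1\ \Rightarrow\ \inf_{N\in\mathcal N_J}\|f-N\|_\theta\le\delta,\qquad\inf_{N\in\mathcal N_J}\|f-N\|_\theta<\delta\ \Rightarrow\ M(f,\delta)\le J+1.\tag{7}$$

**Lemma 8.** *(i) If $I$ and $I'$ meet exactly at an endpoint, then $|M(I\cup I')-M(I)-M(I')|\le1$.*

*(ii) Let $I$ have finite length $\Lambda$. If $0<w_-\le T^\theta\le w_+$ and $0<D_-\le|\mathcal Df|\le D_+$ on $I$, then*
$$\Lambda\,\Psi(w_-D_-/\delta)\le M(I)\le1+\Lambda\,\Psi(w_+D_+/\delta).$$

*(iii) If only the upper bounds $w_+$ and $D_+$ are assumed, then $M(I)\le1+C\Lambda\min(v,\sqrt v)$, where $v=w_+D_+/\delta$.*

**Proof.** (i) Restricting an approximant gives $M(I)+M(I')\le M(I\cup I')+1$. In the other direction, two approximants can be joined near the common endpoint by one steep segment. The error constraint is preserved because it is strict and $f$ and $T$ are continuous.

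(ii) The gap between a function and its chord is the integral of its second derivative against a nonnegative kernel. Moreover, $\mathcal Df$ has constant sign, and $\mathcal D$ maps $u\mapsto-\log(1-u)$ to $1$. On a subinterval of length $h$, the gap for $f$ therefore has constant sign, and its largest absolute value lies between $D_-\Gamma(h)$ and $D_+\Gamma(h)$.

On an admissible affine piece, this gap is less than $2\delta/w_-$. Hence $h<1/\Psi(w_-D_-/\delta)$, which gives the lower bound. For the upper bound, interpolate $f$ on $\lfloor\Lambda\Psi(w_+D_+/\delta)\rfloor+1$ subintervals of equal length $h$, and shift the interpolant by $D_+\Gamma(h)/2$ towards $f$.

(iii) The gap is still at most $D_+\Gamma(h)$. The unshifted interpolant gives $M(I)\le1+\Lambda\Psi(2v)$, and (4) concludes. ∎

**Lemma 9.** *Assume $(\mathbf A_a)$ for some $a>0$. If $E_{J,\theta}<\delta$, there exists $\kappa$ with $M(f_\kappa,\delta)\le J+1$ and $|\kappa|\le C(1+\delta J^2)$.*

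**Proof.** By (7), some $\kappa$ satisfies the first inequality. Adding an affine function does not change $M$, so we may take $\kappa$ orthogonal to $\{\kappa':\kappa'\cdot e\text{ is affine}\}$. On this orthogonal complement, $\max_{1\le t\le2}|\mathcal D(\kappa\cdot e)|$ is a norm, because the $e_k$ are analytic on $(0,1)$.

Since $\mathcal D(\kappa\cdot e)$ is $C|\kappa|$-Lipschitz on $[1,2]$, its modulus is at least $2c|\kappa|$ on a subinterval of fixed length. Either $|\kappa|\le C$, or $|\mathcal Df_\kappa|\ge c|\kappa|$ on that subinterval. In the latter case, Lemma 8(ii) gives $\Psi(c|\kappa|/\delta)\le CJ$, and (4) gives $|\kappa|\le C\delta J^2$. ∎

### Cancelling the factor $T$

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Write $\hat\varphi(\omega)=\int\varphi(x)e^{-{\rm i}\omega x}{\rm d}x$ and $\varphi_\lambda(x)=\lambda\varphi(\lambda x)$. Fix a real even Schwartz function $\varphi$ such that $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ outside $[-2,2]$.

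For an integer $\nu\ge1$ and a finite union of intervals $A\subset[0,2]$, let
$$\iota_A=\mathbb 1_A*(\varphi_{2^\nu}-\varphi_{2^{-\nu}}).$$
Since $\int\varphi=1$, $\varphi$ decays rapidly and $|\mathbb 1_A*\varphi_{2^{-\nu}}|\le C2^{-\nu}$, we have
$$|\iota_A|\le C,\qquad|\iota_A(x)-\mathbb 1_A(x)|\le C2^{-\nu/2}\quad\text{if }\operatorname{dist}(x,\partial A)\ge2^{-\nu/2}.\tag{8}$$

**Lemma 10.** *Let $A\subset[0,2]$ be a union of at most $P$ intervals, and let $0<r\le1$. There is a one-hidden-layer ReLU network $N$ on $\mathbb R^2$, with at most $C\nu Pr^{-31/16}$ neurons, such that*
$$\big|T(1-v)N(x,v)-\iota_A(x)\zeta(v/r)\big|\le C\nu r\log(2/r)\qquad\text{for all }x\in\mathbb R,\ 0<v\le1.$$
*The constant $C$ depends only on $\zeta$ and $\varphi$.*

The only feature of the exponent $31/16$ that we use is that it is less than $2$.

**Proof.** *Step 1: a ridge expansion.* Let $\psi(v)=\zeta(v/r)\zeta(2-v)/T(1-v)$, extended by zero outside $(0,2)$. It is smooth, supported in $[r/2,3/2]$, and $|\psi^{(j)}(v)|\le C_jv^{-j}$. For each $i$, the function $(v^i\psi)^{(i)}$ has the same properties. Integrating by parts once, or five times, in its Fourier transform gives
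$$|\omega^i\hat\psi^{(i)}(\omega)|\le C_i\min\{1,\ \log(2/r)|\omega|^{-1},\ r^{-4}|\omega|^{-5}\}.\tag{9}$$

Let $\chi=\varphi_2-\varphi$, so that $\hat\chi$ is supported in $\{1\le|\omega|\le4\}$. For such $\omega$, one has $2\pi/|\omega|>3/2$. Expanding $\psi$ in a Fourier series on $[0,2\pi/|\omega|]$ yields
$$\psi(v)=\frac{|\omega|}{2\pi}\sum_{l\in\mathbb Z}\hat\psi(l\omega)e^{{\rm i}l\omega v},\qquad0\le v\le1.$$
The convergence is uniform by (9). Multiply by $\hat\chi(\omega)e^{{\rm i}\omega x}/(2\pi)$ and integrate in $\omega$:
$$\chi(x)\psi(v)=\sum_{l\in\mathbb Z}g_l(x+lv),\qquad\hat g_l(\omega)=\frac{|\omega|}{2\pi}\hat\chi(\omega)\hat\psi(l\omega).\tag{10}$$
Each $g_l$ is real and has integral zero. Put
$$\mu_l=\min\{\log(2/r)(1+|l|)^{-1},\ r^{-4}(1+|l|)^{-5}\}.$$
By (9), the $i$-th derivative of $\hat g_l$ is bounded by $C_i\mu_l$. Hence $|g_l^{(i)}(s)|\le C\mu_l(1+|s|)^{-21}$ for $i\le2$.

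Since $\varphi_{2^\nu}-\varphi_{2^{-\nu}}=\sum_{j=-\nu}^{\nu-1}\chi_{2^j}$, convolving (10) gives
$$\iota_A(x)\psi(v)=\sum_{j=-\nu}^{\nu-1}\sum_{l\in\mathbb Z}H_{j,l}(2^jx+lv),\qquad H_{j,l}=\mathbb 1_{2^jA}*g_l.\tag{11}$$
As $g_l$ and its derivatives have integral zero,
$$|H_{j,l}^{(i)}(s)|\le C\mu_l\big(1+\operatorname{dist}(s,2^j\partial A)\big)^{-20},\qquad i\le2.$$

*Step 2: discretization.* Let $L=\lceil r^{-5/4}\rceil$. Discard the terms with $|l|>L$ in (11), at a cost of $C\nu(rL)^{-4}\le C\nu r$.

Interpolate each remaining $H_{j,l}$ linearly on the grid $L^{-1/2}\mathbb Z$, after setting to zero its values at the nodes farther than $L^{1/20}$ from $2^j\partial A$. The result is within $C\mu_l/L$ of $H_{j,l}$ and is $C\mu_l$-Lipschitz. It is a combination of at most $CPL^{11/20}$ hat functions, each made of three neurons.

Substituting in (11) gives a network $N_0$ with at most $C\nu PL^{31/20}\le C\nu Pr^{-31/16}$ neurons. Since $\sum_{|l|\le L}\mu_l\le C\log^2(2/r)$,
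$$|N_0(x,v)-\iota_A(x)\psi(v)|\le C\nu r\qquad\text{on }\mathbb R\times[0,1].$$
Its Lipschitz constant in $v$ is at most $C\nu\sum_{|l|\le L}|l|\mu_l\le C\nu r^{-2}$.

*Step 3: the weight.* Set $N(x,v)=N_0(x,v)-N_0(x,0)$. Because $\psi(0)=0$, this at most doubles both the error and the number of neurons. Note that $T(1-v)\le\log(2/v)$ and $T(1-v)\psi(v)=\zeta(v/r)$ on $(0,1]$. This proves the claim for $v\ge r^3/2$. For $v<r^3/2$, we have $\zeta(v/r)=0$ and
$$T(1-v)|N(x,v)|\le C\nu r^{-2}v\log(2/v)\le C\nu r\log(2/r).\qquad∎$$

## Appendix B. Proof of main results

**Proof of Proposition 1.** Near $u=0$, each of $e_3,\dots,e_6$ is the sum of an analytic function and a multiple of $e_1(u)\log u$. These functions are therefore $C^2$ on $[0,1)$. So is $f^{\rm TIF}=Q/T$, since $T\ge\log2$.

For $t\ge1$, we have $T-t=-\log(1-e^{-t}/2)$ and $e_{3+j}=-e_1\int_t^\infty(-s)^{-j}e^{-s}{\rm d}s$. Consequently, the functions
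$$Q/T-Q/t,\quad e_1-1,\quad e_2,\quad e_3+1/t,\quad e_4,\quad e_5,\quad e_6$$
are $\mathcal O(e^{-t})$, together with their first two derivatives in $t$. This gives (2). The function $F=(Q+\kappa_3)/t$ satisfies $F'=(tQ'-Q-\kappa_3)/t^2$ and $F''=Q''/t-2F'/t$, which gives (3). ∎

**Proof of Theorem 2.** (i) We treat any $f=f_\kappa$ with $\kappa_3=\beta$. Integrating the bound on $Q''$ gives $Q'=\gamma+\mathcal O(t^{-a})$ and $Q=\gamma t-\beta+\mathcal O(t^{1-a})$. By Proposition 1,
$$f=\gamma-\kappa_1+\mathcal O(t^{-a}),\qquad\mathcal Df=\mathcal O(t^{-1-a}).$$
Thus $I_\theta(f)=\int_0^\infty\sqrt{T^\theta|\mathcal Df|}\,{\rm d}t$ is finite, as $a>1+\theta$.

Fix $t_0\ge1$ and a finite partition of $[0,t_0]$. Apply Lemma 8(ii) on the cells where $\mathcal Df$ does not vanish. On the other cells, apply Lemma 8(iii), with $D_+$ bounded by the oscillation of $\mathcal Df$. Combine the cells by Lemma 8(i), let $\delta\to0$, and then refine the partition. In view of (4),
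$$\sqrt\delta\,M([0,t_0])\to\frac14\int_0^{t_0}\sqrt{T^\theta|\mathcal Df|}\,{\rm d}t.\tag{12}$$

Beyond $t_\delta=C\delta^{-1/(a-\theta)}$, the constant $\gamma-\kappa_1$ is an admissible single piece. Cover $[t_0,t_\delta]$ by $\mathcal O(\log(1/\delta))$ dyadic blocks $[s,2s]$, with $s=2^it_0$. By Lemma 8(iii), such a block needs at most $1+C\delta^{-1/2}s^{(1+\theta-a)/2}$ pieces. Hence
$$\limsup_{\delta\to0}\sqrt\delta\,M([t_0,\infty))\le Ct_0^{(1+\theta-a)/2}.$$
Letting $t_0\to\infty$ gives $\sqrt\delta\,M(f,\delta)\to I_\theta(f)/4$. By (7), $J^2\inf_{N\in\mathcal N_J}\|f-N\|_\theta\to I_\theta(f)^2/16$.

(ii) If $\kappa_3\ne\beta$, then $|\mathcal Df_\kappa|\sim|\beta-\kappa_3|t^{-2}$ and $I_\theta(f_\kappa)=\infty$. The first part thus gives
$$\limsup_J J^2E_{J,\theta}\le\inf_\kappa I_\theta(f_\kappa)^2/16.$$

Conversely, apply Lemma 9 with $\delta_J=E_{J,\theta}+J^{-3}$. The resulting vectors $\kappa(J)$ are bounded. Choose a subsequence along which $J^2E_{J,\theta}$ tends to its lower limit and $\kappa(J)\to\bar\kappa$. Then $\mathcal Df_{\kappa(J)}\to\mathcal Df_{\bar\kappa}$ uniformly on $[0,t_0]$. The lower estimate in the proof of (12) therefore gives
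$$\liminf\sqrt{\delta_J}\,(J+1)\ge\frac14\int_0^{t_0}\sqrt{T^\theta|\mathcal Df_{\bar\kappa}|}\,{\rm d}t.$$
Letting $t_0\to\infty$ proves (ii), and shows that the infimum is attained at $\bar\kappa$. It vanishes only if $f_{\bar\kappa}$ is affine. ∎

**Proof of Corollary 3.** The first claim is Theorem 2 with $\theta=1$, because $T(G-f^{\rm TIF})=\log(e^{TG}/q)$. Coupling through $Y=q(Z)$ gives $|\tilde Y_{G_J}-Y|\le CJ^{-2}Y$. Finally, $\mathbb EY^p<\infty$ for $p<1/\gamma$. ∎

**Proof of Theorem 4.** Here $\theta=0$. All partitions below have $\mathcal O(\log J)$ cells, so the corrections from Lemma 8(i) are $o(J)$.

*Case $a<1$.* We have $tQ'-Q\sim-\frac{ab}{1-a}t^{1-a}$. Fix $\lambda>0$, and set
$$\tau=\lambda J,\qquad\delta=\frac{a|b|}{1-a}\,\tau^{-1-a}.$$
It suffices to show that, for large $J$, $E_{J,0}\le\delta$ if $\lambda K_a<1$, and $E_{J,0}\ge\delta$ if $\lambda K_a>1$.

Suppose that $\kappa=\kappa(J)$ satisfies $|\kappa|=\mathcal O(J^{1-a})$ and $\kappa_3=o(J^{1-a})$. By (3), the value of $|\mathcal Df_\kappa|/\delta$ at $t=s\tau$ tends to $s^{-1-a}$, locally uniformly in $s>0$. Lemma 8(ii), applied on finer and finer partitions, gives
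$$\tau^{-1}M(f_\kappa,[s_0\tau,s_1\tau],\delta)\to\int_{s_0}^{s_1}\Psi(s^{-1-a})\,{\rm d}s,\qquad0<s_0<s_1.\tag{13}$$

For the upper bound, take $\kappa=0$. Then $|\mathcal Df_0|/\delta\le C(\tau/(1+t))^{1+a}$, and Lemma 8(iii) bounds the remaining pieces as follows.

- The interval $[0,1]$ needs $\mathcal O(\tau^{(1+a)/2})=o(\tau)$ pieces.
- Dyadic blocks covering $[1,s_0\tau]$ need at most $C\tau s_0^{(1-a)/2}+o(\tau)$ pieces, by the bound in $\sqrt v$.
- Dyadic blocks covering $[s_1\tau,C\delta^{-1/a}]$ need at most $C\tau s_1^{-a}+o(\tau)$ pieces, by the bound in $v$.

Beyond $C\delta^{-1/a}$, the constant $\gamma$ is admissible by (2). Letting $s_0\to0$ and $s_1\to\infty$ gives $M(f_0,\delta)\sim\lambda K_aJ$, and (7) concludes.

For the lower bound, suppose that $E_{J,0}<\delta$ along a subsequence. Lemma 9 provides $\kappa=\mathcal O(J^{1-a})$ with $M(f_\kappa,\delta)\le J+1$. Assume that $|\kappa_3|\ge cJ^{1-a}$ along a further subsequence. Then (3) gives $|\mathcal Df_\kappa|/\delta\ge cJ^2/t^2$ on $[J^{1/3},J^{2/3}]$. Each dyadic block of this interval needs at least $cJ$ pieces, so $M(f_\kappa,\delta)\ge cJ\log J$, a contradiction. Hence $\kappa_3=o(J^{1-a})$, and (13) forces $\lambda K_a\le1$.

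*Case $a=1$.* Now $tQ'-Q\sim-b\log t$. Fix $\lambda>0$, and set $L=\log J$ and $\delta=\lambda|b|L^3/J^2$. We show that, for large $J$, $E_{J,0}\ge\delta$ if $\lambda<1/72$, and $E_{J,0}\le\delta$ if $\lambda>1/72$.

Let $|\kappa|=\mathcal O(L^3)$ and write $\kappa_3=-b\mu L$, where $\mu$ may depend on $J$. Fix a small $\xi>0$. By (3), at $t=J^s$,
$$t^2\,\mathcal Df_\kappa=-bL\,(s-\mu+o(1)),\qquad\text{uniformly in }s\in[\xi,1-\xi].$$
Let $\Sigma=\{s\in[\xi,1-\xi]:|s-\mu|\ge\xi\}$. Cut the corresponding range of $t$ into $\mathcal O(L)$ blocks whose endpoints have ratio at most $1+\xi$. On these blocks, $|\mathcal Df_\kappa|/\delta$ tends to infinity uniformly and varies by a factor $1+\mathcal O(\xi)$. By Lemma 8(ii), (4) and ${\rm d}t/t=L\,{\rm d}s$, the number of pieces needed on this range is
$$(1+\mathcal O(\xi))\,\frac J{4\sqrt\lambda}\int_\Sigma\sqrt{|s-\mu|}\,{\rm d}s+o(J).\tag{14}$$

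The set $\Sigma$ has measure at least $1-4\xi$. Among sets of given measure, the integral is smallest for the interval centered at $\mu$. It is therefore at least $\frac{\sqrt2}3(1-4\xi)^{3/2}$. If $E_{J,0}<\delta$ along a subsequence, Lemma 9 provides $\kappa=\mathcal O(L^3)$ with $M(f_\kappa,\delta)\le J+1$. Letting $J\to\infty$ and then $\xi\to0$ in (14) forces $\lambda\ge1/72$.

For the upper bound, take $\mu=1/2$ and $\kappa_k=0$ for $k\ne3$. The integral in (14) is then at most $\sqrt2/3$. Moreover,
$$|\mathcal Df_\kappa|/\delta\le CJ^2L^{-2}(1+t)^{-2}\qquad\text{on }[0,J^3].$$
By Lemma 8(iii), the interval $[0,1]$ and each dyadic block need $\mathcal O(J/L)$ pieces. The part of $[0,J]$ not counted in (14) is covered by $\mathcal O(\xi L)$ such blocks, and so needs $\mathcal O(\xi J)$ pieces. The bound in $v$ shows that $[J,J^3]$ needs $\mathcal O(L+J/L^2)$ pieces. Beyond $J^3$, the constant $\gamma$ is admissible by (2). Altogether,
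$$M(f_\kappa,\delta)\le\big((72\lambda)^{-1/2}+\mathcal O(\xi)+o(1)\big)J,$$
and (7) concludes when $\lambda>1/72$. ∎

**Proof of Theorem 5.** Let $S_m(s)=\mathbb P(\log Y^{(m)}>s)$. It equals $\exp(-Q_m^{-1}(s))$ for $s\ge0$, and $1$ for $s\le0$. Under $(\mathbf M)$, $Q_m'$ is bounded above and away from zero, so that
$$|\log S_m(s)-\log S_m(s')|\le C|s-s'|\qquad\text{for all real }s,s'.\tag{15}$$
Let $n$ be a large integer. Set
$$p=2^{-(3+(d+1)K)n},\qquad R_m=Q_m(\log(1/p)),\qquad R=1+\max_mR_m\le Cn,$$
and $V^{(m)}=\log Y^{(m)}\,\mathbb 1\{\log Y^{(m)}\le R_m\}$. Note that $S_m(R_m)=p$.

*Step 1: the coupling.* The array formed by the first $k$ binary digits of $V^{(1)}/R,\dots,V^{(d)}/R$ takes at most $2^{kd}$ values. Represent these values by intervals partitioning $[0,1)$, with lengths equal to their probabilities. Choose these partitions to be nested for $k=1,\dots,n$.

Let $\Xi=Z^{(1)}+Z^{(2)}$. Its fractional part is uniform, and is independent of each single coordinate $Z^{(m)}$, including for $m=1,2$. This fractional part selects an array of $n$ digits per coordinate. Using additional independent randomness, draw $Y$ from its conditional law given that array.

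Then $Y$ has the required law and is independent of each single $Z^{(m)}$. The $k$-th digit of $V^{(m)}/R$ equals $\mathbb 1_{A_{k,m}}(\Xi)$, where $A_{k,m}\subset[0,2]$ is a union of at most $2^{kd+1}$ intervals.

From now on, fix $m$. We drop it from $Y,\tilde Y,V,S,q$ and $A_{k,m}$, and put $v=1-Z^{(m)}$.

*Step 2: the far tail.* There is a univariate function $B=\kappa^\star\cdot e+N$, where $N$ has at most $C2^n$ neurons, such that
$$\big|T(u)B(u)-\log q(u)\,\mathbb 1\{u>1-p\}\big|\le2^{-n}\tag{16}$$
outside an arbitrarily short interval $I_0$ with right endpoint $1-p$. On $I_0$, one has $TB\le R$.

Indeed, on $u\ge1-p$, take for $N$ an approximation of $f^{\rm CTIF}$ from Theorem 2 with $\theta=1$. This uses $C2^{n/2}$ pieces. On $u\le1-p$, approximate $-\kappa^\star\cdot e$ by Lemma 8(iii), with $\Lambda,w_+\le Cn$ and $D_+\le C$. This uses $Cn^{3/2}2^{n/2}$ pieces. Join the two approximants by a segment over $I_0$. Both one-sided values of $TB$ at $1-p$ are at most $R_m+2^{-n}<R$, so the bound on $I_0$ holds when $I_0$ is short.

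*Step 3: the network.* Let $\nu=\nu_0n$, where the integer $\nu_0\ge2$ is fixed in Step 4, and let $r_k=2^{-1.01(n-k)}$. Let $N_k$ be the network of Lemma 10 for $A_k$ and $r_k$. Define
$$G^{(m)}(z)=R\sum_{k=1}^n2^{-k}N_k\big(z^{(1)}+z^{(2)},\,1-z^{(m)}\big)+B(z^{(m)}).$$
Since $1.01\times31/16<2\le d$, the number of neurons used by all $d$ coordinates is at most
$$C2^n+C\nu\sum_{k=1}^n2^{kd}r_k^{-31/16}\le Cn2^{nd}.\tag{17}$$
Furthermore, $\sum_k2^{-k}r_k\log(2/r_k)\le C2^{-n}$. Lemma 10 therefore gives
$$\log\tilde Y=R\sum_{k=1}^n2^{-k}\iota_{A_k}(\Xi)\zeta(v/r_k)+(TB)(Z^{(m)})+\mathcal O(n^22^{-n}),\tag{18}$$
with a deterministic bound on the remainder.

*Step 4: the exceptional event.* Let $\mathcal B$ be the event that $v\ge p$ and that, in addition, either $Z^{(m)}\in I_0$ or $\Xi$ is within $2^{-\nu/2}$ of some $\partial A_k$. The density of $\Xi$ is at most $1$. With $I_0$ short enough, $\mathbb P(\mathcal B)\le C2^{nd-\nu/2}$.

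By (8) and (18), $\log\tilde Y\le C_0R$ on $\mathcal B$ for large $n$, where $C_0\ge1$ does not depend on $\nu_0$. By (15), $S(C_0R)\ge2^{-Cn}$, again with $C$ independent of $\nu_0$. We can thus fix $\nu_0$ so that
$$\mathbb P(\mathcal B)\le2^{-n}S(C_0R)\le2^{-n}p.\tag{19}$$
In particular, $\mathbb P(\mathcal B\cap\{\log\tilde Y>s\})\le2^{-n}S(s)$ for every $s$.

Let $\delta=Cn^22^{-n}$ with $C$ large, and put
$$D(v)=R\sum_{k=1}^n2^{-k}\mathbb 1\{v<r_k\},\qquad\text{so that}\quad\mathbb ED(v)\le\delta.$$
All the factors $\zeta(v/r_k)$ vanish when $v<p$, because $p\le r_1/2$. Also, $0\le V-R\sum_{k\le n}2^{-k}\mathbb 1_{A_k}(\Xi)\le R2^{-n}$. Hence (8), (16) and (18) give
$$|\log\tilde Y-\log q(Z^{(m)})|\le\delta\qquad\text{on }\{v<p\},\tag{20}$$
$$V-D(v)-\delta\le\log\tilde Y\le V+\delta\qquad\text{on }\{v\ge p\}\setminus\mathcal B.\tag{21}$$

*Step 5: tail probabilities.* For $s\ge0$,
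$$\mathbb P\big(v<p,\ \log q(Z^{(m)})>s\big)=\min(S(s),p),\qquad\mathbb P(V>s)=(S(s)-p)_+,$$
and these two quantities add up to $S(s)$. By (15) and (19)–(21),
$$\mathbb P(\log\tilde Y>s)\le S(s-\delta)+2^{-n}S(s)\le(1+C\delta)S(s).$$
The first inequality is trivial when $s<\delta$.

For the lower bound, if $s\ge R_m$, then (20) alone gives $\mathbb P(\log\tilde Y>s)\ge S(s+\delta)$. If $0\le s<R_m$, the independence of $V$ and $v$ gives
$$\begin{aligned}\mathbb P(\log\tilde Y>s)&\ge\min(S(s+\delta),p)+\mathbb E\big[\mathbb 1\{v\ge p\}\big(S(s+\delta+D(v))-p\big)_+\big]-\mathbb P(\mathcal B)\\&\ge S(s+\delta)-\big(C\,\mathbb ED(v)+p+2^{-n}\big)S(s).\end{aligned}$$
Here we used $S(s')-S(s'+h)\le ChS(s')$ for $h\ge0$, which follows from (15). In both cases,
$$|\mathbb P(\log\tilde Y>s)-S(s)|\le C\delta S(s).\tag{22}$$

Next, by (21), the event $\{\log Y>s\ge\log\tilde Y\}$ is contained in
$$\mathcal B\cup\{v<p\}\cup\{\log Y>R_m\}\cup\{s<\log Y\le s+\delta+D(v)\}.$$
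Since $Y$ and $v$ are independent, its probability is at most $3p+C\delta S(s)$. By (22), the probability of $\{\log\tilde Y>s\ge\log Y\}$ exceeds this by at most $C\delta S(s)$. The symmetric difference in (6) thus has probability at most $6p+C\delta S(s)$. For $s<0$, both this bound and (22) follow from (22) at $s=0$.

Finally, take the largest $n$ for which the bound (17) is at most $J$. Then $\delta\le CJ^{-1/d}(\log J)^{2+1/d}$. For large $J$, we also have $J\le2^{(d+1)n}$, so that $6p\le J^{-K}$. No constant depends on the copula. ∎

**Proof of Theorem 6.** *Upper bound.* Pick $\gamma'\in(\max_m\gamma_m,1)$, and apply Theorem 5 with $K=1/(1-\gamma')$. Write $\bar F_m=1-F_m$. By (5), the left-hand side of (6) is also at most $3\bar F_m(y)$. It is therefore bounded by
$$\Delta_J\bar F_m(y)+\min\big(J^{-K},3\bar F_m(y)\big)\le\Delta_J\bar F_m(y)+3J^{-1}\bar F_m(y)^{\gamma'}.$$
The integral of the left-hand side of (6) over $y>0$ is $\mathbb E|\tilde Y^{(m)}-Y^{(m)}|$. Since $\bar F_m(y)=y^{-1/\gamma_m+o(1)}$, this expectation is $\mathcal O(\Delta_J)$.

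*Lower bound.* We use the following form of Warren's bound (Goldberg and Jerrum, 1995, Corollary 2.1). A family of $H\ge P$ polynomials of degree at most $2$ in $P$ real variables takes at most $(16eH/P)^P$ sign vectors in $\{-1,0,1\}^H$.

Let $k$ be large. Divide $[0,1]^d$ into $k^d$ equal cubes, and let $\phi_i(u)=\prod_m\sin(2\pi ku^{(m)})$ on the $i$-th cube and $0$ elsewhere. For $\omega\in\{-1,1\}^{k^d}$, the function $1+\sum_i\omega_i\phi_i$ is a copula density, because $d\ge2$. Under this density, $\phi_i$ has mean $\omega_i(2k)^{-d}$. Let $Y_\omega$ have this copula and the given margins.

Suppose that each $\omega$ admits $G_\omega\in\mathcal G_J^{d',d}$ with $W_1(Y_\omega,\tilde Y_{G_\omega})\le c_0/k$. Put $U_\omega(Z)=(F_m(\tilde Y^{(m)}_{G_\omega}))_{m\le d}$. Each $F_m$ is Lipschitz by (15), and every signed sum $\sum_i\pm\phi_i$ is $Ck$-Lipschitz. Hence
$$\sum_i\big|\mathbb E\phi_i(U_\omega(Z))-\omega_i(2k)^{-d}\big|\le Cc_0.$$

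Draw $n=k^{3d}$ independent latent points $Z_1,\dots,Z_n$. Round each $U_\omega(Z_s)$ down to the grid $k^{-2}\mathbb Z^d$, and let $\hat\phi_{\omega,i}$ be the average of $\phi_i$ over the rounded points. For $c_0$ small and $k$ large,
$$\mathbb E\sum_i\big|\hat\phi_{\omega,i}-\omega_i(2k)^{-d}\big|\le Cc_0+C/k+k^dn^{-1/2}\le2^{-d}/8.$$
By Markov's inequality and averaging over $\omega$, we can fix points $z_1,\dots,z_n$ for which the sum is at most $2^{-d}/4$ for at least half of the $\omega$.

For each such $\omega$, the signs of the $\hat\phi_{\omega,i}$ disagree with $\omega$ in at most $k^d/4$ positions. By Hoeffding's inequality, a Hamming ball of that radius contains at most a fraction $e^{-k^d/8}$ of all sign vectors. The class $\mathcal G_J^{d',d}$ must therefore produce at least $e^{k^d/8}/2$ distinct arrays of rounded points.

On the other hand, such an array is determined by the signs of
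$$G^{(m)}(z_s)-\log q_m(j/k^2)/T(z_s^{(m)}),\qquad m\le d,\quad s\le n,\quad1\le j<k^2.$$
The network has $\mathcal O(J)$ parameters, and its $nJ$ pre-activations are linear in them. Once their signs are fixed, the displayed quantities are polynomials of degree at most $2$ in the parameters. Two applications of Warren's bound, padding with zero polynomials if necessary, show that there are at most $\exp(CJ\log(Jk))$ arrays.

Thus $k^d\le CJ\log(Jk)$. This fails for $k=\lceil C_1(J\log J)^{1/d}\rceil$ with $C_1$ large. For this $k$, some $Y_\omega$ is at distance greater than $c_0/k$ from every $\tilde Y_G$. ∎

**Proof of Proposition 7.** Let $m\in\{1,2\}$ and $\xi>0$. Suppose that $G^{(m)}>\tilde\gamma_m+\xi$ at a point of the face $\{z^{(m)}=1\}$. By continuity, the same inequality holds on a box touching that face. Since $1/(1-u)\le e^{T(u)}\le2/(1-u)$, this gives $\mathbb P(\tilde Y^{(m)}>y)\ge cy^{-1/(\tilde\gamma_m+\xi)}$ for large $y$, contrary to the assumption.

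Hence $G^{(m)}\le\tilde\gamma_m$ on the face. By uniform continuity, for every $\xi>0$,
$$\tilde Y^{(m)}\le C_\xi\,(1-Z^{(m)})^{-\tilde\gamma_m-\xi}.$$
As $\tilde q_m(1-p)=p^{-\tilde\gamma_m+o(1)}$, exceeding this quantile forces $1-Z^{(m)}\le p^{1-o(1)}$. The independence of $Z^{(1)}$ and $Z^{(2)}$ concludes the proof. ∎

## References

M. Allouche, S. Girard, and E. Gobet. EV-GAN: Simulation of extreme events with ReLU neural networks. *Journal of Machine Learning Research*, 23(150):1–39, 2022.

M. Allouche, S. Girard, and E. Gobet. Estimation of extreme quantiles from heavy-tailed distributions with neural networks. *Statistics and Computing*, 34, 2024.

M. Allouche, S. Girard, and E. Gobet. ExceedGAN: Simulation above extreme thresholds using generative adversarial networks. *Extremes*, 2026.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

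H. G. Burchard and D. F. Hale. Piecewise polynomial approximation on optimal meshes. *Journal of Approximation Theory*, 14:128–147, 1975.

C. de Boor. Good approximation by splines with variable knots. In *Spline Functions and Approximation Theory*, pages 57–72. Birkhäuser, 1973.

S. Girard, E. Gobet, and J. Pachebat. Deep generative modeling of multivariate dependent extremes. Preprint hal-04700084, 2024.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

M. Gupta and A. Deo. Simulating stress laws under extremal dependence: Characterizing what generative models must preserve. arXiv:2608.13056, 2026.

T. Huster, J. Cohen, Z. Lin, K. Chan, C. Kamhoua, N. Leslie, C.-Y. J. Chiang, and V. Sekar. Pareto GAN: Extending the representational power of GANs to heavy-tailed distributions. In *International Conference on Machine Learning*, pages 4523–4532, 2021.

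S. Lhaut, H. Rootzén, and J. Segers. Simulation of multivariate extremes: A Wasserstein–Aitchison GAN approach. *Extremes*, 2026.

V. E. Maiorov. On best approximation by ridge functions. *Journal of Approximation Theory*, 99:68–94, 1999.

D. E. McClure. Nonlinear segmented function approximation and analysis of line patterns. *Quarterly of Applied Mathematics*, 33:1–37, 1975.

J. R. Rice. On the degree of convergence of nonlinear spline approximation. In *Approximations with Special Emphasis on Spline Functions*, pages 349–365. Academic Press, 1969.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

Y. Yang, Z. Li, and Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145:144–154, 2022.
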